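# Minimax inference for the best MA($q$) approximation, simultaneously over all orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the fit of the best MA($q$) approximation to the spectral density of a stationary Gaussian process can be estimated from $N$ observations, simultaneously for all $q$. Suppose that the density is bounded by a fixed multiple of its $L^2$-norm, and that the lags beyond $j$ carry at most a fraction $\epsilon_j$ of the sum of squared autocovariances. For every nonincreasing sequence with $\epsilon_0=1$, the minimax rate is $N^{-1/2}+N^{-1}\sum_{j<N}\epsilon_j$, up to logarithmic factors. The same rate governs the selection of the smallest adequate order. If $\epsilon_j=o(j^{-1/2}\log^{-5}j)$, we obtain, without boundedness, a central limit theorem for all orders jointly and, for nonconstant densities, simultaneous confidence intervals for the adequate orders.

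## 1 Introduction

A moving average (MA) model is rarely exactly true, and one usually wants the smallest order that describes the data well enough. Dette and Kühnert (2026) proposed to make this precise through a spectral coefficient of determination, in the spirit of the minimal distances of Dette et al. (2011). For a spectral density $f$ and fixed $q$, they develop inference for
$$
R_q^2=\frac{\|P_qf\|^2}{\|f\|^2},\tag{1.1}
$$
where $P_q$ is the $L^2$-projection onto the space $\mathcal T_q$ of real even trigonometric polynomials of degree at most $q$. By the Fejér–Riesz theorem, however, the MA($q$) spectral densities form the smaller cone $\mathcal C_q=\{g\in\mathcal T_q:g\ge0\}$. The fit that an MA($q$) model can achieve is therefore
$$
\rho_q^2=1-\min_{g\in\mathcal C_q}\frac{\|f-g\|^2}{\|f\|^2}.\tag{1.2}
$$
The two coefficients agree only if $P_qf\ge0$. This does not affect tests of the exact MA($q$) hypothesis, but an order chosen from (1.1) can be too small by an arbitrarily large factor (Example 2.1).

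Fitting sample autocovariances over $\mathcal C_q$ is a semidefinite program, which has been used to estimate MA models (Stoica et al., 2000; Georgiou, 2007). For fixed $q$, inference on (1.2) follows from the delta method. Order selection without a known upper bound involves all $q$ at once, and here general theory is discouraging. In a Gaussian sequence model of dimension $q$ and noise level $N^{-1/2}$, functionals with a Lipschitz gradient cannot in general be estimated faster than $N^{-1/2}+q/N$ (Koltchinskii and Zhilova, 2021). Up to logarithms, the squared distance to an orthant is already this hard (Blanchard et al., 2018). An argument based on this rate would require roughly $1-R_j^2=o(1/j)$ for root-$N$ inference over all orders.

In this paper, we show that for Gaussian time series the dimension $q$ can be replaced, up to logarithms, by
$$
\sum_{j<q}(1-R_j^2).\tag{1.3}
$$
The coefficients (1.1) thus determine how hard it is to estimate (1.2). For bounded densities we prove a lower bound that matches, up to logarithms, for every prescribed decay of $1-R_j^2$. Uniform root-$N$ estimation is possible when $1-R_j^2\le(j+1)^{-a}$ with $a>1/2$, and impossible when $a<1/2$. This is the smoothness threshold $1/4$ familiar from quadratic functionals (Bickel and Ritov, 1988), although (1.2) is not twice differentiable. Nonnegativity nevertheless has a price: there are classes of MA processes on which each $R_q^2$ can be estimated at rate $N^{-1/2}$, while some $\rho_q^2$ can be estimated only at a logarithmic rate.

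The upper bound uses that periodogram noise scales with the local size of $f$, so that the constraint matters only where $f$ varies by an amount comparable to its size. The lower bound uses the moment matching method of Lepski et al. (1999), which Juditsky and Nemirovski (2002) and Blanchard et al. (2018) applied to positivity constraints. In our setting, neither the likelihood nor the functional separates over coordinates. Section 2 states the results, and the appendix contains the proofs.

## 2 Main results

Let $(X_k)_{k\in\mathbb Z}$ be a real, centered, stationary Gaussian process whose autocovariances satisfy $0<\sum_k\gamma_k^2<\infty$. We normalize its spectral density as $f(\lambda)=\sum_k\gamma_k\mathrm e^{-ik\lambda}$. Integrals without limits, convolutions, inner products and the norms $\|\cdot\|_p$ refer to the measure $\mathrm d\lambda/2\pi$ on the circle, and $\|\cdot\|=\|\cdot\|_2$. With $\Pi_q$ denoting the projection onto the closed convex cone $\mathcal C_q$,
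$$
\rho_q^2=\frac{\|\Pi_qf\|^2}{\|f\|^2}=R_q^2-\frac{\Delta_q(f)}{\|f\|^2},\qquad \Delta_q(h):=\min_{g\in\mathcal C_q}\|P_qh-g\|^2 .
$$

**Example 2.1.** (a) For an AR(1) process with coefficient $r\in(1/2,1)$, the projection $\Pi_1f$ is a multiple of $1+\cos\lambda$, and
$$
\rho_1^2=\frac{2(1+r)^2(1-r^2)}{3(1+r^2)} .
$$
For $r=0.8$, this gives $\rho_1^2\approx0.474$, whereas $R_1^2\approx0.500$.

(b) Let $p=1-\eta+\cos\lambda$ with small $\eta>0$, let $f=\max(p,0)$, and put $\nu=R_1^2$. Then $(1-\nu)\|f\|^2\le\|f-p\|^2=O(\eta^{5/2})$. If $q\ge1$ and $\rho_q^2\ge\nu$, then $g=\Pi_qf$ satisfies
$$
\eta\le g(\pi)-p(\pi)\le\sqrt{2q+1}\,\|g-p\|\le2\sqrt{2q+1}\,\|f-p\| .
$$
So the fit that (1.1) attributes to order one requires an order of at least a constant times $\eta^{-1/2}$.

### 2.1 Joint limiting distribution

Given $X_1,\dots,X_N$ with $N$ large, put
$$
n=\lfloor N/2\rfloor,\qquad L=\log N,\qquad Q=\lfloor N/L^5\rfloor .
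$$
Let $I_a(\lambda)=n^{-1}|\sum_{t=1}^nX_{(a-1)n+t}\mathrm e^{-it\lambda}|^2$, $a=1,2$, be the periodograms of the two halves of the sample, and let $\bar I=(I_1+I_2)/2$. We define
$$
\hat\rho_q^2=\frac{\langle P_qI_1,I_2\rangle-\Delta_q(\bar I)}{\langle P_QI_1,I_2\rangle}\quad(q\le Q),\qquad \hat\rho_q^2=1\quad(q>Q).\tag{2.1}
$$
Sample splitting removes the leading bias of the quadratic terms. The term $\Delta_q(\bar I)$ is a plain plug-in estimator, even when $q$ is much larger than $\sqrt N$.

**Theorem 2.1.** *Suppose that*
$$
1-R_j^2=o\big(j^{-1/2}\log^{-5}j\big),\qquad j\to\infty.\tag{2.2}
$$
*Then $f\in L^4$, and in the space $c_0$ of null sequences with the supremum norm,*
$$
\sqrt N\big(\hat\rho_q^2-\rho_q^2\big)_{q\ge0}\ \stackrel{d}{\longrightarrow}\ (G_q^f)_{q\ge0},
$$
*where $G^f$ is centered Gaussian with*
$$
\operatorname{Cov}(G^f_q,G^f_{q'})=2\int\psi_q\psi_{q'}f^2,\qquad \psi_q=\frac{2(\Pi_qf-\rho_q^2f)}{\|f\|^2}.\tag{2.3}
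$$

The density may have zeros and poles. Condition (2.2) holds for the Gaussian linear processes of Dette and Kühnert (2026), where $1-R_j^2=O(j^{-2})$. It also holds under long memory with $\gamma_k=O(k^{2d-1})$ and $d<1/8$.

### 2.2 Minimax rates and testing an approximate MA($q$) assumption

Fix $B\ge2$. For a sequence $1=\epsilon_0\ge\epsilon_1\ge\dots\ge0$, which may depend on $N$, let $\mathcal F(\epsilon)$ be the set of spectral densities with
$$
\|f\|_\infty\le B\|f\|\qquad\text{and}\qquad1-R_j^2\le\epsilon_j\quad\text{for all }j\ge0 .
$$
With the infimum taken over all estimators, put
$$
\bar\epsilon_N=\frac1N\sum_{j=0}^{N-1}\epsilon_j,\qquad
\mathcal R_N(\epsilon)=\inf_{(T_q)}\ \sup_{f\in\mathcal F(\epsilon)}\mathbb E_f\sup_{q\ge0}|T_q-\rho_q^2| .
$$
In the following statements, the positive constants $c,C,N_0$ depend only on $B$.

**Theorem 2.2.** *For all $N\ge N_0$ and all such sequences $\epsilon$,*
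$$
c\Big(\frac1{\sqrt N}+\epsilon_{N-1}+\frac{\bar\epsilon_N}{L^{11}}\Big)\ \le\ \mathcal R_N(\epsilon)\ \le\ C\Big(\frac1{\sqrt N}+L^5\,\bar\epsilon_N\Big).\tag{2.4}
$$
*The upper bound holds for the estimator (2.1), truncated to $[0,1]$, which uses neither $\epsilon$ nor $B$.*

For $\epsilon_j=(j+1)^{-a}$, the risk is of exact order $N^{-1/2}$ if $a>1/2$. If $0<a\le1/2$, it lies between constant multiples of $N^{-a}$ and $N^{-a}L^5$. In this minimax sense, the exponent $1/2$ in (2.2) cannot be lowered.

The lower bound already holds for testing at a single order, and for invertible MA processes.

**Theorem 2.3.** *Let $N\ge N_0$ and*
$$
\delta_N=c\Big(\frac1{\sqrt N}+\epsilon_{N-1}+\max_{1\le J\le N}\epsilon_{J-1}\min\Big\{\frac{J}{NL},\frac1{L^{10}}\Big\}\Big).\tag{2.5}
$$
*There exist $q\ge0$ and $\nu\in(\delta_N,1-\delta_N)$ such that, for every test of*
$$
H_0:\rho_q^2<\nu-\delta_N\qquad\text{vs.}\qquad H_1:\rho_q^2>\nu+\delta_N ,
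$$
*the two maximal error probabilities over $\mathcal F(\epsilon)$ sum to at least $1/2$. This remains true if $f$ is known to be a trigonometric polynomial with $10^{-4}\le f\le2$.*

Taking $\epsilon_j=\mathbf 1_{\{j<M\}}$ separates the two coefficients.

**Corollary 2.1.** *Let $N\ge N_0$, $1\le M\le N/L^9$ and $\mathcal M=\{f\in\mathcal C_M\setminus\{0\}:\|f\|_\infty\le B\|f\|\}$. Then*
$$
c\Big(\frac1{\sqrt N}+\frac{M}{NL}\Big)\le\max_q\,\inf_T\sup_{f\in\mathcal M}\mathbb E_f|T-\rho_q^2|\le C\Big(\frac1{\sqrt N}+\frac MN\Big),
$$
*whereas $\max_q\inf_T\sup_{f\in\mathcal M}\mathbb E_f|T-R_q^2|\le C/\sqrt N$.*

### 2.3 Order estimation

For $\nu\in\mathbb R$, and with $\min\emptyset=\infty$, define
$$
q_\nu^*=\min\{q\ge0:\rho_q^2\ge\nu\},\qquad\hat q_\nu=\min\{q\ge0:\hat\rho_q^2\ge\nu\}.
$$
Let $F_r(\lambda)=\sum_{|k|<r}(1-|k|/r)\mathrm e^{ik\lambda}$ be the Fejér kernel, and put $\tilde f=F_r*\bar I$ with $r=\lceil N^{1/4}\rceil$. Given the data, $G_q^{\tilde f}$ vanishes for $q\ge r$, so $G^{\tilde f}$ can be simulated from (2.3). Let $\hat t_\alpha$ be the conditional $(1-\alpha)$-quantile of $N^{-1/2}\max_q|G_q^{\tilde f}|$.

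**Proposition 2.1.** *Let $\alpha\in(0,1)$.*

*(a) If (2.2) holds and $f$ is not constant, then $\mathbb P(\sup_q|\hat\rho_q^2-\rho_q^2|\le\hat t_\alpha)\to1-\alpha$, and*
$$
\liminf_{N\to\infty}\mathbb P\big(\hat q_{\nu-\hat t_\alpha}\le q_\nu^*\le\hat q_{\nu+\hat t_\alpha}\ \text{for all }\nu\in(0,1)\big)\ge1-\alpha .
$$

*(b) If $N\ge N_0$, $f\in\mathcal F(\epsilon)$ and $t=C(N^{-1/2}+L^5\bar\epsilon_N)/\alpha$, then*
$$
\mathbb P_f\big(q^*_{\nu-t}\le\hat q_\nu\le q^*_{\nu+t}\ \text{for all }\nu\in(0,1)\big)\ge1-\alpha .
$$

*(c) For $N$, $\nu$ and $\delta_N$ as in Theorem 2.3, every order estimator $\hat q$ satisfies*
$$
\inf_{f\in\mathcal F(\epsilon)}\mathbb P_f\big(q^*_{\nu-\delta_N}\le\hat q\le q^*_{\nu+\delta_N}\big)\le3/4 .
$$

**Remark 2.1.** The tolerances in (b) and (c), like the bounds in (2.4), differ by at most a power of $\log N$. We do not determine the exact logarithmic factors. The value of $Q$ is chosen for the asymptotic analysis and is not a recommendation for moderate samples.

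## A Appendix

Except in Section A.6, we assume $\|f\|=1$, which is no restriction by scale invariance. Throughout, $N$ is sufficiently large and $c,C$ may change from line to line. In Sections A.1–A.3 and A.6 all constants are absolute. We write
$$
g_q=\Pi_qf,\qquad e_a=I_a-\mathbb EI_a,\qquad e=(e_1+e_2)/2,\qquad b=\mathbb EI_1-f=F_n*f-f .
$$

### A.1 Preliminaries

For a function $h$ with Fourier coefficients $\hat h_k$, let $H_j(h)=\sum_k\min(|k|,j)|\hat h_k|^2$. Then $H_j:=H_j(f)=\sum_{i<j}(1-R_i^2)$ is the quantity (1.3). It is nondecreasing in $j$, and $H_j/j$ is nonincreasing. Since $F_q*f\in\mathcal C_q$,
$$
\|f-P_qf\|^2+\|P_qf-g_q\|^2=\|f-g_q\|^2\le\|f-F_q*f\|^2\le H_q/q,\qquad q\ge1.\tag{A.1}
$$
For $h\in\mathcal T_q$ we have $\|h\|_\infty^2\le(2q+1)\|h\|^2$, and hence
$$
\|h\|_4\le(2q+1)^{1/4}\|h\|.\tag{A.2}
$$

Let $T_n(\phi)=(\hat\phi_{s-t})_{s,t=1}^n$. For real even $\phi\in L^2$, the statistic $\langle\phi,I_a\rangle$ is a Gaussian quadratic form with matrix $T_n(\phi)/n$. Bessel's inequality gives $T_n(\phi)^2\preceq T_n(\phi^2)$, and likewise for $f$. Therefore
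$$
\operatorname{Var}\langle\phi,e_a\rangle=\frac2{n^2}\operatorname{tr}\big[(T_n(\phi)T_n(f))^2\big]\le\frac2{n^2}\operatorname{tr}\big[T_n(\phi^2)T_n(f^2)\big]=\frac2n\int\phi^2\,(F_n*f^2).\tag{A.3}
$$
The same bound holds for $e$. Its right-hand side is at most $2\|\phi\|_4^2\|f\|_4^2/n$, and at most $2\|\phi\|^2\|f\|_\infty^2/n$.

Finally, a polynomial $Y$ of degree at most $d\in\{2,4\}$ in jointly Gaussian variables satisfies (Janson, 1997, Theorem 6.7)
$$
\mathbb P\big(|Y|>t\,(\mathbb EY^2)^{1/2}\big)\le C\exp(-ct^{2/d}),\qquad t>0.\tag{A.4}
$$

### A.2 The effect of the nonnegativity constraint

The next lemma is the main step. It shows that, apart from a part controlled by $H_q/N$, the noise can be added to $g_q$ with either sign while essentially remaining in $\mathcal C_q$.

**Lemma A.1.** *With probability at least $1-N^{-2}$, there exists for every $1\le q\le Q$ a polynomial $u\in\mathcal T_q$ with*
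$$
|u|\le g_q+N^{-2}\qquad\text{and}\qquad\|P_qe-u\|^2\le CL^5H_q/N+N^{-2}.
$$

*Proof.* We want to cut off the noise where $g=g_q$ is small, but multiplying by a cutoff raises the degree. We therefore split the frequencies according to their distance from $q$. For dyadic $m=1,2,4,\ldots$ with $m\le q+1$, let $e_{q,m}$ be the part of $e$ with frequencies $k$ satisfying $m\le q+1-|k|<2m$. Then $P_qe=\sum_me_{q,m}$.

*Step 1.* We bound these parts pointwise. Let $K_m(t)=\sum_k\mathrm e^{-|k|/m}\mathrm e^{ikt}$ be the Poisson kernel, so that $K_m(t)\asymp m/(1+m^2t^2)$ for $|t|\le\pi$. Put $w_m=K_m*f^2$. With distances measured on the circle,
$$
c/m\le w_m\le Cm,\qquad w_m(\lambda')\le C(1+m|\lambda-\lambda'|)^2w_m(\lambda).\tag{A.5}
$$
We have $e_{q,m}=\kappa*e$, where $\kappa$ is the sum of $\mathrm e^{ikt}$ over at most two intervals of at most $m$ integers. Thus $\kappa^2\le CmK_m$. Also $F_n\le CK_n$ and $K_m*K_n=K_{mn/(m+n)}\le CK_m$. Applying (A.3) to the even part of $\kappa(\lambda-\cdot)$ gives
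$$
\operatorname{Var}e_{q,m}(\lambda)\le\frac2n(\kappa^2*F_n*f^2)(\lambda)\le\frac{Cm\,w_m(\lambda)}N .
$$
By (A.4) and a union bound, with probability at least $1-N^{-2}$,
$$
|e_{q,m}(\lambda)|\le CL\sqrt{m\,w_m(\lambda)/N}\tag{A.6}
$$
for all $q,m$ and all $\lambda$ in a grid of mesh at most $N^{-3}$. The right-hand side lies between $cN^{-1/2}$ and $N$. Bernstein's inequality now yields $\|e_{q,m}\|_\infty\le2N$ and $\|e_{q,m}'\|_\infty\le2N^2$. Together with (A.5), this extends (A.6) to all $\lambda$, with a larger $C$. We work on this event and fix $q$.

*Step 2.* We construct $u$. For each $m$ put $\ell=20L/m$. There is an even trigonometric polynomial $\Phi_m\ge0$ of degree at most $m/2$, with integral one and mass at most $N^{-8}$ outside $[-\ell,\ell]$.

Indeed, if $\ell\ge\pi$, take $\Phi_m=1$. Otherwise $m$ is even, and we normalize the squared Dolph–Chebyshev window
$$
t\mapsto\mathsf T_{m/2}\big(\cos(t/2)/\cos(\ell/2)\big)^2,
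$$
where $\mathsf T_r$ is the Chebyshev polynomial of degree $r$. This function has degree $m/2$ and is at most one for $\ell\le|t|\le\pi$. Since $\sec x\ge\cosh x$ on $[0,\pi/2)$, its value at zero is at least $\cosh^2(m\ell/4)\ge N^{10}/4$. Its integral is therefore at least $N^{10}/(4m+4)\ge N^8$.

By (A.5), there is a constant $C_1$ such that $\sqrt{w_m(\lambda')}\le C_1L\sqrt{w_m(\lambda)}$ whenever $|\lambda-\lambda'|\le2\ell$. Writing $A^t=A+[-t,t]$, define
$$
A_m=\Big\{g<\frac{\sqrt{w_m}}{2C_1L}\Big\},\qquad\chi_m=1-\Phi_m*\mathbf 1_{A_m^{\ell}},\qquad u=\sum_m\chi_me_{q,m}.
$$
Each $\chi_m$ is even and has degree at most $m/2$, so $u\in\mathcal T_q$. Moreover, $0\le\chi_m\le1$, with $\chi_m\le N^{-8}$ on $A_m$ and $1-\chi_m\le N^{-8}$ outside $A_m^{2\ell}$.

On $A_m$ we have $|\chi_me_{q,m}|\le2N^{-7}$. Outside $A_m$, (A.6) gives $|e_{q,m}|\le CL^2\sqrt{m/N}\,g$. Summing over dyadic $m$ and using $Q\le N/L^5$,
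$$
|u|\le CL^{-1/2}g+CLN^{-7}\le g+N^{-2}.
$$

*Step 3.* We show that
$$
\int w_m\mathbf 1_{A_m^{2\ell}}\le CL^2H_q/m.\tag{A.7}
$$
Let $\omega_h(\lambda)=\sup_{|t|\le2\ell}|h(\lambda+t)-h(\lambda)|$, and let $v(\lambda)$ be the norm of $t\mapsto f(\lambda-t)-g(\lambda)$ in $L^2(K_m(t)\,\mathrm dt/2\pi)$. The triangle inequality gives $\sqrt{w_m}\le g+v$.

For $\lambda\in A_m^{2\ell}$, choose $\lambda'\in A_m$ within distance $2\ell$. Then
$$
g(\lambda)\le g(\lambda')+\omega_g(\lambda)\le\tfrac12\sqrt{w_m(\lambda)}+\omega_g(\lambda).
$$
Hence $\sqrt{w_m}\le2(\omega_g+v)$ on $A_m^{2\ell}$, and it suffices to bound $\|v\|$ and $\|\omega_g\|$. By Parseval's identity, (A.1) and $m\le2q$,
$$
\|v\|^2\le2\|f-g\|^2+4\sum_k(1-\mathrm e^{-|k|/m})\gamma_k^2\le\frac{2H_q}q+\frac{4H_m}m\le\frac{CH_q}m .
$$

For a real trigonometric polynomial $h$, the inequality $(x-y)^2\le2\big|x|x|-y|y|\big|$ gives
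$$
\omega_h(\lambda)^2\le4\int_{\lambda-2\ell}^{\lambda+2\ell}|h(t)h'(t)|\,\mathrm dt,\qquad\text{so}\qquad\|\omega_h\|^2\le16\,\ell\,\deg(h)\,\|h\|^2 .
$$
Apply this to the at most $CL$ parts of $g$ with frequencies $2^i\le|k|<2^{i+1}$. The triangle and Cauchy–Schwarz inequalities yield
$$
\|\omega_g\|^2\le C\ell L\sum_k|k|\hat g_k^2\le C\ell L\big(H_q+q\|f-g\|^2\big)\le CL^2H_q/m .
$$
This proves (A.7).

*Step 4.* We have $P_qe-u=\sum_m(1-\chi_m)e_{q,m}$. The frequencies of the $m$th term satisfy $m/2\le q+1-|k|\le5m/2$, so each frequency occurs in at most three terms. By (A.6) and (A.7),
$$
\|P_qe-u\|^2\le3\sum_m\|(1-\chi_m)e_{q,m}\|^2\le\frac{CL^2}N\sum_mm\int w_m\mathbf 1_{A_m^{2\ell}}+N^{-2}\le\frac{CL^5H_q}N+N^{-2}.\qquad\square
$$

### A.3 A uniform expansion

Denote the numerator and denominator in (2.1) by $\hat a_q$ and $\hat a$.

**Proposition A.1.** *Let $f\in L^4$ and $r_N=L^5H_N/N+\|f\|_4^2/\sqrt{NL}$. With probability at least $1-1/N$,*
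$$
\max_{q\le Q}\big|\hat a_q-\rho_q^2-2\langle g_q,e\rangle\big|+\big|\hat a-1-2\langle P_Qf,e\rangle\big|\le Cr_N .
$$
*Moreover, $1-\rho_q^2\le Cr_N$ for all $q\ge Q$.*

*Proof.* The last assertion and the bound $1-\|P_Qf\|^2\le Cr_N$ follow from (A.1). For $q\le Q$, put $z=P_qf-g_q$ and $U_q=\langle P_qe_1,e_2\rangle$. Then
$$
\begin{aligned}
\langle P_qI_1,I_2\rangle&=\|P_qf\|^2+2\langle P_qf,b+e\rangle+\|P_qb\|^2+2\langle P_qb,e\rangle+U_q,\\
\Delta_q(\bar I)&=\Delta_q(f)+2\langle z,b+e\rangle+\Lambda_q,
\end{aligned}
$$
where the second line defines $\Lambda_q$. It suffices to bound the terms containing $b$, as well as $\Lambda_q$ and $U_q$, by $Cr_N$.

*Step 1.* For $|k|\le Q$ we have $\hat b_k=-|k|\gamma_k/n$. Hence
$$
\|P_qb\|^2\le qH_q/n^2,\qquad|\langle P_qf,b\rangle|\le H_q/n,\qquad|\langle z,b\rangle|\le H_q/n,
$$
where the last bound uses (A.1). By (A.2)–(A.4), with probability at least $1-N^{-2}$ and for all $q\le Q$,
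$$
|\langle P_qb,e\rangle|\le CLQ^{1/4}\sqrt{\frac{H_N}N}\,\frac{\|f\|_4}{\sqrt N}\le C\Big(\frac{H_N}N+\frac{L^2\sqrt Q\,\|f\|_4^2}N\Big)\le Cr_N .
$$

*Step 2.* We have $\Lambda_0=0$, so let $q\ge1$. The projection onto a cone satisfies $\langle z,g_q\rangle=0$ and $\langle z,h\rangle\le0$ for $h\in\mathcal C_q$. Expanding the square in $\Delta_q(\bar I)$ gives
$$
\Lambda_q=\min_{h\in\mathcal C_q}\Big\{\|g_q+P_q(b+e)-h\|^2-2\langle z,h\rangle\Big\}\ge0 .
$$
With $u$ from Lemma A.1, both $h_\pm=g_q\pm u+N^{-2}$ belong to $\mathcal C_q$. Thus $-\langle z,h_+\rangle\le-\langle z,h_++h_-\rangle\le2N^{-2}$. Choosing $h=h_+$ yields
$$
\Lambda_q\le3\|P_qb\|^2+3\|P_qe-u\|^2+CN^{-2}\le Cr_N .
$$

*Step 3.* Let $\phi_0=1$ and $\phi_i=\sqrt2\cos(i\lambda)$ for $i\ge1$. Then $U_q=\sum_{i=0}^qx_iy_i$, where $x_i=\langle\phi_i,e_1\rangle$ and $y_i=\langle\phi_i,e_2\rangle$. These are centered quadratic forms whose matrices have operator norm at most $\sqrt2/n$.

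The cross-covariance matrix $\Gamma$ of the two halves has squared Frobenius norm $\|\Gamma\|_F^2\le\sum_{k=1}^{N-1}k\gamma_k^2\le H_N$. Therefore
$$
|\mathbb Ex_iy_i|=\frac2{n^2}\big|\operatorname{tr}[T_n(\phi_i)\Gamma T_n(\phi_i)\Gamma^\top]\big|\le\frac{4H_N}{n^2},
$$
and $|\mathbb EU_q|\le CH_N/N$. Next,
$$
\operatorname{Var}U_q=\sum_{i,j=0}^q\big\{\mathbb Ex_ix_j\,\mathbb Ey_iy_j+\mathbb Ex_iy_j\,\mathbb Ex_jy_i+\operatorname{cum}(x_i,y_i,x_j,y_j)\big\}.
$$
By (A.3), the joint covariance matrix of $(x,y)$ is dominated by $2\operatorname{diag}(V,V)$, where $V_{ij}=\frac2n\langle\phi_i,(F_n*f^2)\phi_j\rangle$. By Bessel's inequality, the first two terms thus contribute at most
$$
C\|V\|_F^2\le C(q+1)\|f\|_4^4/N^2 .
$$

Each cumulant is a fixed linear combination of traces $\operatorname{tr}(S_1\Sigma S_2\Sigma S_3\Sigma S_4\Sigma)$, where $\Sigma=T_N(f)$ and $S_1,\dots,S_4$ are the matrices of the four forms in some order. By Hölder's inequality for Schatten norms, such a trace has absolute value at most $CN^{-4}\operatorname{tr}\Sigma^4$. Jensen's inequality, applied in an eigenbasis of $\Sigma$, gives $\operatorname{tr}\Sigma^4\le N\|f\|_4^4$.

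Altogether, $\operatorname{Var}U_q\le CQ\|f\|_4^4/N^2$. By (A.4), with probability at least $1-N^{-2}$,
$$
\max_{q\le Q}|U_q-\mathbb EU_q|\le CL^2\sqrt Q\,\|f\|_4^2/N\le Cr_N.\qquad\square
$$

### A.4 Proof of Theorem 2.1

*Step 1.* Condition (2.2) implies $H_j=o(\sqrt j\log^{-5}j)$. Consider any even $h\ge0$ in $L^2$ with
$$
H_j(h)\le K\sqrt j\,\log^{-5}j\qquad\text{for all }j\ge2.\tag{A.8}
$$
By (A.1) and (A.2), both $\|P_{2q}h-P_qh\|_4$ and $\|P_qh-\Pi_qh\|_4$ are at most $C\sqrt K\log^{-5/2}q$. Summing the first bound over $q,2q,4q,\dots$ gives
$$
\|h-P_qh\|_4+\|h-\Pi_qh\|_4\le C\sqrt K\log^{-3/2}q,\qquad q\ge2.\tag{A.9}
$$
In particular, $f\in L^4$ and $r_N=o(N^{-1/2})$.

*Step 2.* Put $Z_{N,q}=\sqrt N\langle P_Q\psi_q,e\rangle\mathbf 1_{\{q\le Q\}}$. By Proposition A.1 and (A.3), $\hat a\to1$ in probability, and
$$
\sup_{q\ge0}\big|\sqrt N(\hat\rho_q^2-\rho_q^2)-Z_{N,q}/\hat a\big|=o_{\mathbb P}(1).
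$$
For a Gaussian process with $f\in L^2$ and a fixed real even trigonometric polynomial $\phi$, the central limit theorem for Toeplitz quadratic forms (Avram, 1988) gives
$$
\sqrt N\langle\phi,e\rangle\stackrel d\longrightarrow\mathcal N\Big(0,\,2\int\phi^2f^2\Big).
$$
Here we used that splitting the sample changes the form by $O_{\mathbb P}(1/N)$. By (A.3), the convergence extends to sequences $\phi_N\to\phi$ in $L^4$. Since $P_Q\psi_q\to\psi_q$ in $L^4$, the Cramér–Wold device shows that the finite-dimensional distributions of $Z_N$ converge to those of $G^f$.

*Step 3.* By (A.1) and (A.9), $\|P_Q\psi_q\|_4\le C\log^{-3/2}q$ for $2\le q\le Q$, with $C$ depending on $f$. For each $\eta>0$, (A.3) and (A.4) now give
$$
\sup_N\mathbb P\Big(\sup_{q\ge q_0}|Z_{N,q}|>\eta\Big)\le C\sum_{q\ge q_0}\exp\big(-c\eta\log^{3/2}q\big)\longrightarrow0,\qquad q_0\to\infty .
$$
Hence $(Z_N)$ is tight in $c_0$, and the theorem follows. $\square$

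### A.5 Proof of Theorem 2.2

Write $[\cdot]$ for truncation to $[0,1]$. For $a\in[0,1]$, distinguishing whether $|y-1|\le1/2$ shows that
$$
\big|[x/y]-a\big|\le2|x-a|+2|y-1|.\tag{A.10}
$$
For $f\in\mathcal F(\epsilon)$ we have $r_N\le L^5\bar\epsilon_N+B^2N^{-1/2}$ and $\mathbb E|\langle P_Qf,e\rangle|\le CN^{-1/2}$. By Proposition A.1, the upper bound follows once we show that
$$
\mathbb E\max_{q\le Q}|\langle g_q,e\rangle|\le CN^{-1/2}.\tag{A.11}
$$

For $q<q'$ we have $g_q\in\mathcal C_{q'}$, so the projection inequality gives $\|g_{q'}-g_q\|^2\le\rho_{q'}^2-\rho_q^2$. Consequently, an $\eta$-separated subset of $\{g_q\}$ in $L^2$ has at most $1+\eta^{-2}$ elements. By (A.3) and (A.4), the subexponential Orlicz norm of $\langle\phi,e\rangle$ is at most $CB\|\phi\|/\sqrt N$. The chaining inequality (van der Vaart and Wellner, 1996, Corollary 2.2.5) bounds the left-hand side of (A.11) by
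$$
\frac{CB}{\sqrt N}\Big(1+\int_0^1\log(2+\eta^{-2})\,\mathrm d\eta\Big),
$$
which proves (A.11).

The lower bound follows from Theorem 2.3 and Markov's inequality, applied to the test that rejects when $T_q>\nu$. Indeed, $N\bar\epsilon_N\le(1+L)\max_{J\le N}J\epsilon_{J-1}$, so the maximum in (2.5) is at least $\bar\epsilon_N/(2L^{11})$. $\square$

### A.6 Proof of Theorem 2.3

Call $\delta$ *admissible* if the assertion holds with $\delta$ in place of $\delta_N$. Smaller values are then admissible too, so we may treat the terms in (2.5) separately.

*Step 1.* Consider $f=1+a\cos\lambda$ with $a=1/2$ and with $a=1/2+c/\sqrt N$. The two covariance matrices have eigenvalues in $[1/4,2]$ and Frobenius distance at most $c$. For small $c$, the two laws are therefore within total variation distance $1/2$. Since $\rho_0^2=(1+a^2/2)^{-1}$, a constant multiple of $N^{-1/2}$ is admissible.

The densities $1$ and $1+\frac12\sqrt{\epsilon_{N-1}}\cos(N\lambda)$ belong to $\mathcal F(\epsilon)$ and give the sample the same law. Their values of $\rho_0^2$ differ by at least $\epsilon_{N-1}/9$. This handles the second term.

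Now fix $J\le N$. By the first argument, we may assume that $J\epsilon_{J-1}\ge\sqrt N$.

*Step 2.* We construct a family of densities. Let $d$ be the largest odd integer not exceeding $J/4$. With a small constant $c_*\in(0,1]$ to be fixed later, put
$$
q=\frac{3d-1}2,\qquad m=\Big\lfloor\frac{d\,\epsilon_{J-1}}8\Big\rfloor,\qquad\tau^2=c_*\min\Big\{\frac{Ld}N,\frac1{L^8}\Big\},\qquad\beta=\frac1{2000}.
$$
For $i\in\mathbb Z/d\mathbb Z$, let $\lambda_i=2\pi i/d$, and let $\varphi_i=F_d(\cdot-\lambda_i)/d$ be the classical Fejér–Jackson interpolation basis. It satisfies
$$
\varphi_i\ge0,\qquad\sum_i\varphi_i=1,\qquad\int\varphi_i=1/d,\qquad\varphi_i(\lambda_j)=\mathbf 1_{\{i=j\}}.
$$
Let $S=\{\pm2,\pm4,\dots,\pm2m\}$. For $\xi\in[-1,1]^S$ with $\xi_{-i}=\xi_i$, define
$$
p_0=\sum_{i\notin S}\varphi_i,\qquad p_\xi=p_0+\tau\sum_{i\in S}\xi_i\varphi_i,\qquad h=\beta(1-p_0)\cos(3d\lambda),\qquad f_\xi=p_\xi+h .
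$$
The degree of $p_\xi$ is less than $d$, and the frequencies of $h$ satisfy $2d<|k|<4d$. Hence $P_qf_\xi=p_\xi$.

Put $x=x(\lambda)=d\min_i|\lambda-\lambda_i|\in[0,\pi]$. At least one of the two nodes enclosing $\lambda$ has its index $i$ outside $S$. Therefore
$$
p_0(\lambda)\ge\varphi_i(\lambda)\ge\sin^2(x/2)/\pi^2\ge x^2/\pi^4.\tag{A.12}
$$
If $x\le\pi/9$, then $\cos(3d\lambda)\ge1/2$. Otherwise $p_0>2\beta$. In both cases $\beta/2\le p_0+h\le1$.

As $\tau\le\beta/4$ for large $N$, we obtain $\beta/4\le f_\xi\le1+\tau$ and $\|f_\xi\|\ge\int p_\xi\ge0.7$. Further, $|f_\xi-1|\le(1+\tau+\beta)(1-p_0)$ and $\|1-p_0\|^2\le2m/d$. This gives
$$
1-R_0^2(f_\xi)\le\|f_\xi-1\|^2/\|f_\xi\|^2\le5m/d\le\epsilon_{J-1}.
$$
Since $f_\xi$ has degree less than $J$, it belongs to $\mathcal F(\epsilon)$, and $10^{-4}\le f_\xi\le2$.

*Step 3.* On this family, the distance to the cone is nearly additive. With $\xi_i^\pm=\max(\pm\xi_i,0)$, we claim that
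$$
0\le\Delta_q(f_\xi)-W(\xi)\le C\tau^3L^2\frac md,\qquad W(\xi):=\frac{\tau^2}{3d}\sum_{i\in S}(\xi_i^-)^2.\tag{A.13}
$$
For $g\in\mathcal C_q$, the number $\|g-p_\xi\|^2$ is the average of $(g-p_\xi)^2$ over the $2q+1=3d$ points $2\pi j/(3d)$. These include the nodes $\lambda_i$, $i\in S$, where $g\ge0$ and $p_\xi=\tau\xi_i$. This proves the first inequality.

For the second, let $D_i=(3d)^{-1}\sum_{|k|\le q}\cos(k(\cdot-\lambda_i))$. Then $D_i(\lambda_j)=3d\langle D_i,D_j\rangle=\mathbf 1_{\{i=j\}}$. Put
$$
w=\tau\sum_{i\in S}\xi_i^-D_i,\qquad v=w-\tau\sum_{i\in S}\xi_i^-\varphi_i .
$$
Both belong to $\mathcal T_q$, and $\|w\|^2=W$. The polynomial $v$ vanishes at every node, and $\|v\|_\infty\le C\tau L$ because $\sum_i|D_i|\le CL$. By Bernstein's inequality and (A.12),
$$
|v|\le C\tau Lx\le p_0/2+\eta,\qquad\eta:=C'\tau^2L^2\le1/2,
$$
for a suitable constant $C'$. It follows that
$$
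p_\xi+w+\eta(1-p_0)=p_0+\tau\sum_{i\in S}\xi_i^+\varphi_i+v+\eta(1-p_0)\ge(\tfrac12-\eta)p_0\ge0 .
$$
Thus $\sqrt{\Delta_q(f_\xi)}\le\sqrt W+\eta\sqrt{2m/d}$. Since $W\le\tau^2m/d$ and $\tau L^2\le1$, squaring gives (A.13).

*Step 4.* We choose two priors. Let $k=\lceil5L\rceil$, and let $\pi_\pm$ be the law of $\sin t$ when $t$ has density $F_k(t)(1\pm\sin2kt)$. The function
$$
F_k(t)\sin2kt=\sum_{|i|<k}(1-|i|/k)\sin((2k+i)t)
$$
contains only frequencies above $k$. Hence $\pi_\pm$ are probability measures with the same first $k$ moments. Their second moment is $\int F_k(t)\sin^2t=1/k$.

Using $(y^-)^2=(y^2-y|y|)/2$ and
$$
\sin t\,|\sin t|=-\frac8\pi\sum_{l\ge1\text{ odd}}\frac{\sin lt}{l(l^2-4)},
$$
we find
$$
\int_{-1}^1(y^-)^2\,\mathrm d(\pi_+-\pi_-)(y)=\frac4\pi\sum_{|i|<k,\ i\text{ odd}}\frac{1-|i|/k}{(2k+i)((2k+i)^2-4)}\ge\frac c{k^2}.\tag{A.14}
$$
The two priors draw $\xi_2,\xi_4,\dots,\xi_{2m}$ independently from $\pi_+$ and from $\pi_-$, respectively. We write $\mathbb E_\pm$ for their expectations.

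*Step 5.* We show that the two mixture laws of the sample are within total variation distance $1/N$. Fix all coordinates except $\xi_i=\xi_{-i}=t$. The covariance matrix is then $\Sigma_0+tA$, where $\Sigma_0\succeq(\beta/4)\,\mathrm{Id}$ and $A=\tau T_N(\varphi_i+\varphi_{-i})$. For small $c_*$, the eigenvalues $a_j$ of $\Sigma_0^{-1/2}A\Sigma_0^{-1/2}$ satisfy
$$
\max_j|a_j|\le4\tau/\beta\le1/10,\qquad\sum_ja_j^2\le C\tau^2N/d\le L/\mathrm e .
$$
Let $\mathcal L_t$ be the likelihood ratio with respect to $t=0$. A Gaussian integral gives
$$
\mathbb E_0\mathcal L_s\mathcal L_t=\prod_j(1-sta_j^2)^{-1/2}=\sum_{l\ge0}b_l(st)^l,\qquad b_l\ge0 .
$$
Since the first $k$ moments match,
$$
\mathbb E_0\Big(\int_{-1}^1\mathcal L_t\,\mathrm d(\pi_+-\pi_-)(t)\Big)^2\le4\sum_{l>k}b_l\le4\mathrm e^{-k}\prod_j(1-\mathrm ea_j^2)^{-1/2}\le4\mathrm e^{-k+L}\le4N^{-4}.
$$
Changing the prior of one coordinate therefore changes the mixture by at most $N^{-2}$ in total variation, whatever the values of the other coordinates. Changing the $m\le N$ coordinates in turn proves the claim.

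*Step 6.* It remains to separate the values of
$$
1-\rho_q^2(f_\xi)=\frac{\|h\|^2+\Delta_q(f_\xi)}{\|f_\xi\|^2}.
$$
The denominator lies in $[0.49,2]$ and is quadratic in $\xi$, so it has the same mean $\mu$ under both priors. Both $\|f_\xi\|^2$ and $W(\xi)$ have partial derivatives bounded by $C\tau/d$. By the Efron–Stein inequality, their prior variances are at most $Cm\tau^2/(d^2k)\le C/N$.

Put
$$
t_\pm=\frac{\|h\|^2+\mathbb E_\pm W}\mu,\qquad\theta=\frac{m\tau^2}{dL^2}.
$$
By (A.14), $t_+-t_-\ge c_1\theta$, where $c_1>0$ does not depend on $c_*$. The error in (A.13) is at most $C\sqrt{c_*}\,\theta$. Fixing $c_*$ small enough and applying Chebyshev's inequality, we obtain
$$
|1-\rho_q^2(f_\xi)-t_\pm|\le c_1\theta/8+C_2N^{-1/2}
$$
with probability at least $0.9$ under the respective prior.

Suppose that $c_1\theta/8>C_2N^{-1/2}$, and take $\nu=1-(t_++t_-)/2$ and $\delta=c_1\theta/4$. The priors give mass at least $0.9$ to $H_0$ and $H_1$, respectively. In particular, $\delta<\nu<1-\delta$. By Step 5, the maximal errors of any test sum to at least $1-1/N-0.2\ge1/2$. Thus $c_1\theta/4$ is admissible.

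In the remaining case, a constant multiple of $\theta$ is admissible by Step 1. Finally, $\theta\ge c\,\epsilon_{J-1}\min\{J/(NL),L^{-10}\}$, which completes the proof. $\square$

### A.7 Proof of Corollary 2.1

The lower bound follows from Theorem 2.3 with $\epsilon_j=\mathbf 1_{\{j<M\}}$ and $J=M$.

For the upper bounds, let $\hat f_1,\hat f_2\in\mathcal T_M$ have as coefficients the unbiased sample autocovariances of the first and the last $\lfloor N/3\rfloor$ observations. They are independent and have mean $f$. By (A.3), $\operatorname{Var}\langle\phi,\hat f_a\rangle\le C\|\phi\|^2/N$, and hence $\mathbb E\|\hat f_a-f\|^2\le CM/N$.

The map $h\mapsto\|\Pi_qh\|^2$ has the Lipschitz gradient $2\Pi_qh$, so
$$
\mathbb E\big|\|\Pi_q\hat f_1\|^2-\|\Pi_qf\|^2\big|\le C(N^{-1/2}+M/N).
$$
By independence,
$$
\mathbb E\big(\langle P_q\hat f_1,\hat f_2\rangle-\|P_qf\|^2\big)^2\le C(1/N+M/N^2)\le C/N .
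$$
Dividing both estimators by $\langle\hat f_1,\hat f_2\rangle$ and applying (A.10) proves the claims. $\square$

### A.8 Proof of Proposition 2.1

If $\sup_q|\hat\rho_q^2-\rho_q^2|\le t$, then for every $\nu$,
$$
\hat q_{\nu-t}\le q_\nu^*\le\hat q_{\nu+t}\qquad\text{and}\qquad q^*_{\nu-t}\le\hat q_\nu\le q^*_{\nu+t}.\tag{A.15}
$$
Truncating the estimator to $[0,1]$ does not change $\hat q_\nu$ for $\nu\in(0,1)$. So (b) follows from Theorem 2.2 and Markov's inequality. For (c), apply Theorem 2.3 to the test that rejects when $\hat q\le q$. Under either hypothesis, this test is correct whenever $q^*_{\nu-\delta_N}\le\hat q\le q^*_{\nu+\delta_N}$.

For (a), write $\tilde f=F_r*F_n*f+F_r*e$. The first term converges to $f$ in $L^2$, and its coefficients are bounded in absolute value by $|\gamma_k|$. The second has degree less than $r$, and $\mathbb E\|F_r*e\|^2\le Cr/N$ by (A.3). Hence $\|\tilde f-f\|=o_{\mathbb P}(1)$, and $H_j(\tilde f)\le2H_j+O_{\mathbb P}(r^2/N)$ uniformly in $j$. In particular, $\tilde f$ satisfies (A.8) with a fixed $K$, with probability tending to one.

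Let spectral densities $f_i\to f$ in $L^2$ satisfy (A.8) with a common $K$. By (A.9), $f_i\to f$ in $L^4$, the covariances (2.3) converge, and $\operatorname{Var}G_q^{f_i}\le C\log^{-3}q$ for $q\ge2$. The union bound of Section A.4 then gives $G^{f_i}\to G^f$ in distribution in $c_0$. Thus the conditional law of $G^{\tilde f}$ converges weakly to that of $G^f$, in probability.

Next, $G^f$ is not identically zero. Otherwise $\psi_qf=0$ almost everywhere for all $q$. The case $q=0$ shows that $f$ is constant on $\{f>0\}$. Each polynomial $g_q$ is then constant on a set of positive measure, and hence everywhere. So $f=\lim_qg_q$ is constant, contrary to our assumption.

The norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function that is strictly increasing on $[0,\infty)$ (see Davydov et al., 1998, Section 11). Therefore $\sqrt N\,\hat t_\alpha$ converges in probability to the $(1-\alpha)$-quantile of $\sup_q|G_q^f|$. Theorem 2.1 and (A.15) now give (a). $\square$

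## References

Avram, F. (1988). On bilinear forms in Gaussian random variables and Toeplitz matrices. *Probability Theory and Related Fields 79*, 37–45.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā, Series A 50*, 381–393.

Blanchard, G., A. Carpentier, and M. Gutzeit (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$. *Electronic Journal of Statistics 12*, 3713–3735.

Davydov, Y. A., M. A. Lifshits, and N. V. Smorodina (1998). *Local Properties of Distributions of Stochastic Functionals*. Providence: American Mathematical Society.

Dette, H., T. Kinsvater, and M. Vetter (2011). Testing non-parametric hypotheses for stationary processes by estimating minimal distances. *Journal of Time Series Analysis 32*, 447–461.

Dette, H. and S. Kühnert (2026). A spectral based coefficient of determination for the fit of an MA($q$) model. arXiv:2606.18445.

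Georgiou, T. T. (2007). Distances between time-series and their autocorrelation statistics. arXiv:math/0701181.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge: Cambridge University Press.

Juditsky, A. and A. Nemirovski (2002). On nonparametric tests of positivity/monotonicity/convexity. *Annals of Statistics 30*, 498–527.

Koltchinskii, V. and M. Zhilova (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 57*, 351–386.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields 113*, 221–253.

Stoica, P., T. McKelvey, and J. Mari (2000). MA estimation in polynomial time. *IEEE Transactions on Signal Processing 48*, 1999–2012.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. New York: Springer.
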